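\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{\sc Theorem}
\newtheorem{cor}[thm]{\sc Corollary}
\newtheorem{prop}[thm]{\sc Proposition}
\newtheorem{lemma}[thm]{\sc Lemma}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\TT}{\mathbb T}
\newcommand{\YY}{\mathbb Y}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\X}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}

\begin{document}

\noindent{\LARGE A Coupling Proof for Asymptotic Total Variation\\[3pt] Tests for Copulas}

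\bigskip

\noindent
We give a short, elementary proof of the theorem of Fermanian, Radulovi\'c and Wegkamp that the nonparametric bootstrap is consistent for the empirical copula process indexed by families of $L_n$ disjoint boxes, with $L_n\to\infty$. Each bootstrap observation is paired with a fresh observation from the true law that usually falls in the same cell of a grid. One maximal inequality and one deterministic expansion then show that the two resulting copula processes are uniformly close. No limit theorem or Gaussian approximation is used. The argument also gives a rate, removes the bounded variation assumption on the partial derivatives of the copula, and allows $L_n$ to be a power of $n$ instead of $(\log n)^\gamma$, $\gamma<1$. The same coupling covers composite null hypotheses.

\medskip

\noindent{\it AMS 2020 subject classifications:} Primary 62G09; secondary 60F17, 62H05.

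\noindent{\it Keywords:} Bootstrap, copula, coupling, empirical copula process, goodness-of-fit test.
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

This paper is concerned with the bootstrap of the empirical copula process
\begin{equation}\label{Zn}
\ZZ_n(\bu)=\sqrt n(\CC_n-C)(\bu),\qquad \bu\in[0,1]^d,\quad d\ge2,
\end{equation}
where $\CC_n$ is the empirical copula of $n$ independent observations from a continuous distribution function with copula $C$. Writing $\ZZ_n(B)$ for the increment of $\ZZ_n$ over a box $B$, the Asymptotic Total Variation (ATV) statistic of Fermanian, Radulovi\'c and Wegkamp (2015) is
\begin{equation}\label{Tn}
\TT_n=\sup_{B_1,\ldots,B_{L_n}}\sum_{k=1}^{L_n}|\ZZ_n(B_k)|,
\end{equation}
with $B_1,\ldots,B_{L_n}$ disjoint. Their main result (Theorem 1 of that paper) says that, for $L_n$ of order $(\log n)^\gamma$, $0<\gamma<1$, the bootstrap estimates the law of the whole process indexed by such families of boxes, even though no weak limit is available.

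\medskip

The original proof first linearizes $\ZZ_n$ and its bootstrap version $\ZZ_n^*$ separately. This takes oscillation inequalities for both empirical processes, the law of the iterated logarithm, the Bahadur--Kiefer theorem and its bootstrap analogue (Cs\"org\H{o} and Mason, 1989), a weighted bound of Mason (1981) and a weighted bootstrap central limit theorem. It then builds an envelope from the total variation of the derivatives of $C$, and compares the two linearized processes by a general theorem of Radulovi\'c (2012) on sums of VC classes.

We know of no other proof of the theorem, but several later results are related. Radulovi\'c, Wegkamp and Zhao (2017) bootstrap the empirical copula process over a fixed class of functions of uniformly bounded variation, which excludes $L_n\to\infty$. Chernozhukov, Chetverikov and Kato (2016) treat suprema of ordinary empirical processes over growing classes. Cattaneo, Masini and Underwood (2026, Theorem 5.7) couple an ordinary empirical process with its bootstrap version at a polynomial rate. A result of this last kind could serve in place of Radulovi\'c's theorem, but it rests on smoothing, Lindeberg's method and Strassen's theorem, and it leaves the linearization to be done.

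\medskip

Our aim is a proof that needs none of these results. It starts from the remark that $L_n$ boxes have at most $2^dL_n$ corners. It is therefore enough to construct a copy $\ZZ_n'$ of $\ZZ_n$, independent of the data, with $\|\ZZ_n^*-\ZZ_n'\|_\infty=o_p(1/L_n)$. We do this by coupling single observations: each bootstrap draw $\X_i^*$ comes with a draw $\X_i'$ from the true law that is usually next to it. Given the data, the pairs $(\X_i^*,\X_i')$ are an i.i.d.\ sample in $\RR^{2d}$. One maximal inequality for this sample controls the distance between the two empirical processes and, at the same time, every oscillation that enters the linearization. The rest is the mean value theorem.

The ingredients have well-known origins. Proving bootstrap consistency by coupling single observations is the Mallows metric argument of Bickel and Freedman (1981); see Dehling and Mikosch (1994) and Leucht and Neumann (2009) for its use with $U$-statistics. On the cells of the grid we take the usual maximal coupling (Lindvall, 1992). Lemma~\ref{max} is the standard exponential moment bound for a finite maximum (Boucheron, Lugosi and Massart, 2013, Section 2.5). The expansion in Proposition~\ref{lin} goes back to Stute (1984); see Segers (2012) and, for a non-asymptotic form, B\"ucher and Pakzad (2024). We follow Segers (2012) in treating the boundary separately, and B\"ucher and Volgushev (2013) in making the expansion deterministic, so that it applies to the bootstrap as it stands. Our contribution is to combine these devices so that a single random variable bounds all the errors. Apart from Sklar's theorem, everything we use is proved below.

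\medskip

Section 2 states the theorem, in the stronger form that the proof delivers. Section 3 states its counterpart for a parametric null hypothesis. Section 4 contains the proofs.

\section{Bootstrapping the Asymptotic Total Variation Test}

{\sc Notations.} For a distribution function $G$ on $\RR^d$ with marginals $G_1,\ldots,G_d$, put $G_j^-(u)=\inf\{x: G_j(x)\ge u\}$ and
\[
\Phi(G)(\bu)=G\big(G_1^-(u_1),\ldots,G_d^-(u_d)\big),\qquad \bu\in(0,1]^d,
\]
with $\Phi(G)(\bu)=0$ if some $u_j=0$. The data $\X_1,\ldots,\X_n$ are independent, with continuous distribution function $H$, marginals $F_j$ and copula $C=\Phi(H)$. The bootstrap sample $\X_1^*,\ldots,\X_n^*$ is drawn from the data with replacement. With $\HH_n$ and $\HH_n^*$ the empirical distribution functions of the two samples, we set
\[
\CC_n=\Phi(\HH_n),\qquad \CC_n^*=\Phi(\HH_n^*),\qquad \ZZ_n^*=\sqrt n(\CC_n^*-\CC_n).
\]
The symbols $\PP^*$ and $\EE^*$ denote probability and expectation given the data.

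For a function $z$ on $[0,1]^d$ and a box $B=\prod_{j=1}^d(a_j,b_j]\subset[0,1]^d$, the increment $z(B)$ is the usual alternating sum of the values of $z$ at the $2^d$ corners of $B$. The class $\F_n$ consists of all $f=\sum_{k=1}^{L_n}c_k\ind_{B_k}$ with $c_k\in\{-1,1\}$ and disjoint boxes $B_k$, and $z(f)=\sum_kc_kz(B_k)$. In this way a bounded $z$ is an element of $\ell^\infty(\F_n)$, and
\begin{equation}\label{corners}
\|z\|_{\F_n}:=\sup_{f\in\F_n}|z(f)|\le 2^dL_n\|z\|_\infty .
\end{equation}
Finally, $BL_1$ is the set of all $h:\ell^\infty(\F_n)\to[-1,1]$ with $|h(x)-h(y)|\le\|x-y\|_{\F_n}$.

\medskip

\noindent{\sc Assumptions.}
\begin{itemize}
\item[(A1)] For each $j$, the derivative $C_j(\bu)=\partial C(\bu)/\partial u_j$ exists whenever $\bu\in[0,1]^d$ and $0<u_j<1$. There are $r>0$, $\beta\ge0$ and $K_0<\infty$ such that, for any two such points $\bu,\bv$,
\[
|C_j(\bu)-C_j(\bv)|\le K_0\left(u_j^{-\beta}(1-u_j)^{-\beta}+v_j^{-\beta}(1-v_j)^{-\beta}\right)\sum_{l=1}^d|u_l-v_l|^r .
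\]
\item[(A2)] $L_n=o(n^\kappa/\log n)$, where
\[
\kappa=\min\left\{\frac1{2d+4},\ \frac{r}{4(1+\beta+r)}\right\}.
\]
\end{itemize}

\begin{thm}\label{main}
Under (A1), there is a constant $K=K(d,r,\beta,K_0)$ such that, for all $n\ge2$ and $L_n\ge1$,
\begin{equation}\label{rate}
\EE\left[\sup_{h\in BL_1}\big|\EE[h(\ZZ_n)]-\EE^*[h(\ZZ_n^*)]\big|\right]\le K L_n\, n^{-\kappa}\log n .
\end{equation}
In particular, the left-hand side tends to zero under (A1) and (A2).
\end{thm}

\noindent{\sc Remark.} This contains Theorem 1 of Fermanian et al.\ (2015). Their condition (C1) is (A1) together with bounded variation of each $C_j$, and their condition (C2), that $L_n$ is of order $(\log n)^\gamma$ with $0<\gamma<1$, implies (A2). We have chosen $\kappa$ to keep the proof short and do not claim that it is optimal.

\medskip

\noindent{\sc Remark.} The processes $\ZZ_n$ and $\ZZ_n^*$ depend only on the ranks of the data and on the resampled indices. These take finitely many values, so all quantities in (\ref{rate}) are measurable.

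\medskip

The ATV statistic and its bootstrap version are $\TT_n=\|\ZZ_n\|_{\F_n}$ and $\TT_n^*=\|\ZZ_n^*\|_{\F_n}$. Taking $h(x)=g(\|x\|_{\F_n})$ in Theorem~\ref{main} gives the following.

\begin{cor}
Under (A1) and (A2),
\[
\lim_{n\to\infty}\EE\left[\sup_g\big|\EE[g(\TT_n)]-\EE^*[g(\TT_n^*)]\big|\right]=0,
\]
where $g$ ranges over the $1$-Lipschitz functions from $\RR$ to $[-1,1]$.
\end{cor}

\section{Parametric hypothesis}

Suppose now that $C=C_{\theta_0}$ belongs to a family of copulas $\{C_\theta:\theta\in\Theta\subset\RR^p\}$. For an estimator $\wh\theta=\wh\theta(\HH_n)$ with bootstrap version $\wh\theta^*=\wh\theta(\HH_n^*)$, the processes of interest are
\[
\YY_n=\ZZ_n-\sqrt n(C_{\wh\theta}-C_{\theta_0}),\qquad
\YY_n^*=\ZZ_n^*-\sqrt n(C_{\wh\theta^*}-C_{\wh\theta}).
\]
We need two more assumptions. The symbol $o_p$ refers to the joint law of the data and the bootstrap sample.
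\begin{itemize}
\item[(A3)] For some $\psi:\RR^d\to\RR^p$ with $\int\|\psi\|_2^2\,dH<\infty$,
\begin{align*}
\wh\theta-\theta_0&=\int\psi\,d(\HH_n-H)+o_p(n^{-1/2}/L_n),\\
\wh\theta^*-\wh\theta&=\int\psi\,d(\HH_n^*-\HH_n)+o_p(n^{-1/2}/L_n).
\end{align*}
\item[(A4)] For $\theta$ in a neighborhood of $\theta_0$, each map $\theta\mapsto C_\theta(\bu)$ has a continuous gradient $\dot C_\theta(\bu)$, and $\sup_\bu\|\dot C_\theta(\bu)-\dot C_{\theta_0}(\bu)\|_2\le K_1\|\theta-\theta_0\|_2^\nu$ for some $\nu>0$ and $K_1<\infty$. The function $\dot C_{\theta_0}$ has bounded variation: the sums $\sum_k\|\dot C_{\theta_0}(B_k)\|_2$ over finite families of disjoint boxes are bounded by a constant $K_2$.
\end{itemize}

\begin{thm}\label{param}
If (A1)--(A4) hold and $L_n=o(n^{\nu/2})$, then
\[
\lim_{n\to\infty}\EE\left[\sup_{h\in BL_1}\big|\EE[h(\YY_n)]-\EE^*[h(\YY_n^*)]\big|\right]=0 .
\]
\end{thm}

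This contains Theorem 4 of Fermanian et al.\ (2015), which assumes (C1), (C2) and a fourth moment of $\psi$.

\section{Proofs}

We may write $X_{ij}=F_j^-(U_{ij})$, where the $\bU_i$ are independent with distribution function $C$. Each $F_j^-$ is strictly increasing on $(0,1)$, so passing from $\X_i$ to $\bU_i$ changes neither $\CC_n$ nor $\CC_n^*$. For Theorem~\ref{param}, we absorb this map into $\wh\theta$ and $\psi$. Thus we assume that $H=C$ and that all observations lie in $(0,1]^d$.

Put $m=\lfloor n^{2\kappa}/2\rfloor$. We may assume that $m\ge1$, since the remaining values of $n$ are covered by enlarging the constant in (\ref{rate}). By the choice of $\kappa$, and since $d\ge2$,
\begin{equation}\label{m}
m^{d+2}\le n,\qquad \frac m{\sqrt n}\le\frac1{2m},\qquad m^{1+\beta+r}\le n^{r/2},\qquad m^{-1/2}\le2n^{-\kappa}.
\end{equation}
For $\bu,\bv\in[0,1]^d$ we write $\bu\sim\bv$ if $\|\bu-\bv\|_\infty\le1/m$, and for a function $a$ on $[0,1]^d$ we set
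\[
\omega(a)=\sup_{\bu\sim\bv}|a(\bu)-a(\bv)| .
\]
The letter $K$ stands for constants that may change from line to line. Unless stated otherwise, they depend only on $d,r,\beta,K_0$.

\subsection{\sc Proof of preliminary results}

\begin{lemma}\label{max}
Let $\bV_1,\ldots,\bV_n$, $n\ge2$, be independent copies of a random vector $\bV$ in $\RR^k$ with an arbitrary distribution function $G$, and let $\GG_n(\bs)=n^{-1/2}\sum_{i=1}^n(\ind\{\bV_i\le\bs\}-G(\bs))$. Let $\sigma\ge n^{-1/2}$, and let $S$ be a countable set of pairs $(\bs,\bt)$ with $\PP(\ind\{\bV\le\bs\}\ne\ind\{\bV\le\bt\})\le\sigma^2$. Then, with $K$ depending only on $k$,
\[
\EE\Big[\sup_{(\bs,\bt)\in S}|\GG_n(\bs)-\GG_n(\bt)|\Big]\le K\sigma\log n .
\]
\end{lemma}

\begin{proof}
By Sklar's (1959) theorem, every distribution function $G$, continuous or not, equals $D(G_1,\ldots,G_k)$ for some copula $D$. So we can take $V_j=G_j^-(U_j)$ with $\bU$ distributed according to $D$, and then $\bV\le\bs$ if and only if $\bU\le(G_1(s_1),\ldots,G_k(s_k))$. Hence we may assume that $G$ has uniform marginals and that $\bs,\bt\in[0,1]^k$. Adding the reversed pairs to $S$, we may also drop the absolute value.

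Given $(\bs,\bt)\in S$, round $\bs$ up to $\bs^+$ and $\bt$ down to $\bt^-$ in $\{0,1/n,\ldots,1\}^k$, and let $g=\ind\{\cdot\le\bs^+\}-\ind\{\cdot\le\bt^-\}$. Each rounding changes the orthant by a set of probability at most $k/n$. Therefore $\EE[g^2(\bV)]\le(2k+1)\sigma^2$ and, by monotonicity,
\[
\GG_n(\bs)-\GG_n(\bt)\le\xi_g+2k\sigma,\qquad\text{where}\quad \xi_g=n^{-1/2}\sum_{i=1}^n\big(g(\bV_i)-\EE[g(\bV)]\big).
\]
Let $\lambda=1/(\sigma\sqrt n)\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
\[
\EE[e^{\lambda g(\bV)}]\le\exp\big(\lambda\EE[g(\bV)]+(2k+1)/n\big),
\]
and so $\EE[e^{\xi_g/\sigma}]\le e^{2k+1}$. There are at most $(n+1)^{2k}$ functions $g$, and Jensen's inequality gives
\[
\EE\big[\max_g\xi_g\big]\le\sigma\log\sum_g\EE[e^{\xi_g/\sigma}]\le\sigma\big(2k+1+2k\log(n+1)\big).\qedhere
\]
\end{proof}

We now construct the coupling. Cut $(0,1]^d$ into $m^d$ half-open cubes of side $1/m$. Let $p_A$ be the true probability of the cube $A$, let $\wh p_A$ be the fraction of the data in $A$, and put
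\[
\rho=\sum_A(\wh p_A-p_A)^+=\sum_A(p_A-\wh p_A)^+ .
\]
Given the data, choose a pair of cubes $(A,B)$ with probability
\[
\min(\wh p_A,p_A)\quad\text{if }A=B,\qquad\qquad (\wh p_A-p_A)^+(p_B-\wh p_B)^+/\rho\quad\text{if }A\ne B,
\]
where $0/0=0$. These weights have row sums $\wh p_A$, column sums $p_B$ and off-diagonal total $\rho$. Then draw $\X^*$ from $\HH_n$ conditioned on $A$, and $\X'$ from $C$ conditioned on $B$. Under $\PP^*$, the vector $\X^*$ has distribution function $\HH_n$ and $\X'$ has distribution function $C$. Moreover, by the Cauchy--Schwarz inequality and (\ref{m}),
\begin{equation}\label{rho}
\PP^*(\X^*\not\sim\X')\le\rho,\qquad \EE[\rho]\le\sum_A\sqrt{p_A/n}\le\sqrt{m^d/n}\le1/m .
\end{equation}
Let $(\X_i^*,\X_i')$, $i=1,\ldots,n$, be conditionally independent copies of this pair. The $\X_i^*$ form a bootstrap sample. The $\X_i'$ form a sample from $C$, which is \emph{independent of the data} because its conditional law does not depend on them. Let $\HH_n'$ be its empirical distribution function, and set
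\begin{gather*}
\alpha_n=\sqrt n(\HH_n-C),\qquad \alpha_n^*=\sqrt n(\HH_n^*-\HH_n),\qquad \alpha_n'=\sqrt n(\HH_n'-C),\\
W_n=\sup_{\bu\sim\bv}|\alpha_n^*(\bu)-\alpha_n'(\bv)| .
\end{gather*}

\begin{prop}\label{couple}
We have $\EE[W_n]\le Kn^{-\kappa}\log n$.
\end{prop}

\begin{proof}
Let $\bu\sim\bv$. If $\X^*\sim\X'$ and $\ind\{\X^*\le\bu\}\ne\ind\{\X'\le\bv\}$, then $|X_j'-v_j|\le2/m$ for some coordinate $j$. The coordinates of $\X'$ are uniform, so
\[
\PP^*\big(\ind\{\X^*\le\bu\}\ne\ind\{\X'\le\bv\}\big)\le\sigma^2:=\rho+4d/m .
\]
By right-continuity, the supremum $W_n$ may be restricted to rational $\bu\sim\bv$. Apply Lemma~\ref{max} under $\PP^*$ to $\bV=(\X^*,\X')\in\RR^{2d}$, with $\bs=(\bu,1,\ldots,1)$ and $\bt=(1,\ldots,1,\bv)$. Since $\GG_n(\bs)=\alpha_n^*(\bu)$ and $\GG_n(\bt)=\alpha_n'(\bv)$, we obtain $\EE^*[W_n]\le K\sigma\log n$. Finally, $\EE[\sigma]\le\sqrt{(4d+1)/m}\le Kn^{-\kappa}$ by (\ref{rho}) and (\ref{m}).
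\end{proof}

The last ingredient is deterministic. Put $C_j(\bu)=0$ if $u_j\in\{0,1\}$. A copula is nondecreasing and $1$-Lipschitz in each argument, so $0\le C_j\le1$ everywhere. For a function $a$ on $[0,1]^d$, let $a_j(t)=a(1,\ldots,1,t,1,\ldots,1)$, with $t$ in position $j$, and
\[
\Lambda a(\bu)=a(\bu)-\sum_{j=1}^dC_j(\bu)a_j(u_j).
\]
The map $\Lambda$ is linear, and $\|\Lambda a\|_\infty\le(d+1)\|a\|_\infty$.

\begin{prop}\label{lin}
Assume (A1). Let $G$ be the distribution function of a probability measure on $(0,1]^d$, and let $a=\sqrt n(G-C)$. If $\omega(a)\le1$, then
\[
\big|\sqrt n(\Phi(G)-C)(\bu)-\Lambda a(\bu)\big|\le K\omega(a)\qquad\text{for all }\bu\in(0,1]^d .
\]
\end{prop}

\begin{proof}
Write $\omega=\omega(a)$. The function $a$ vanishes at the origin, from which any point is reached in $m$ steps of size at most $1/m$. Hence $\|a\|_\infty\le m\omega\le m$.

Let $v_j=G_j^-(u_j)$ and $b_j=\sqrt n(u_j-v_j)$. The inequalities $G_j(v_j-)\le u_j\le G_j(v_j)$ say that
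\[
a_j(v_j-)\le b_j\le a_j(v_j).
\]
They give first $\|\bv-\bu\|_\infty\le m/\sqrt n\le1/(2m)$, and then $|b_j-a_j(u_j)|\le\omega$. By the mean value theorem, applied to one coordinate at a time, $\sqrt n(C(\bv)-C(\bu))=-\sum_jC_j(\bw^j)b_j$ for some points $\bw^j$ with $\|\bw^j-\bu\|_\infty\le m/\sqrt n$. As $\Phi(G)(\bu)=G(\bv)$, the difference to be bounded equals
\[
\big[a(\bv)-a(\bu)\big]+\sum_{j=1}^dC_j(\bw^j)\big[a_j(u_j)-b_j\big]+\sum_{j=1}^d\big[C_j(\bu)-C_j(\bw^j)\big]a_j(u_j).
\]
The first two terms contribute at most $(d+1)\omega$. Consider the $j$th summand of the third. If $u_j$ is within $1/m$ of $0$ or $1$, then $|a_j(u_j)|\le\omega$, because $a_j(0)=a_j(1)=0$. Otherwise the $j$th coordinates of $\bu$ and $\bw^j$ lie in $[1/(2m),1-1/(2m)]$, and (A1) and (\ref{m}) give
\[
|C_j(\bu)-C_j(\bw^j)|\le2dK_0(4m)^\beta(m/\sqrt n)^r\le K/m,
\]
while $|a_j(u_j)|\le m\omega$. In both cases the summand is at most $K\omega$ in absolute value.
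\end{proof}

\subsection{\sc Proof of Theorem~\ref{main}}

Let $\ZZ_n'=\sqrt n(\Phi(\HH_n')-C)$ and $M_n=\omega(\alpha_n)+2W_n$. By the triangle inequality, $\omega(\alpha_n^*)$ and $\omega(\alpha_n')$ are at most $2W_n$. Since $\alpha_n$ has the law of $\alpha_n'$, it follows that $\EE[M_n]\le4\EE[W_n]$.

On the event $\{M_n\le1\}$, Proposition~\ref{lin} applies to $G=\HH_n^*$, $\HH_n$ and $\HH_n'$, for which $a=\alpha_n+\alpha_n^*$, $\alpha_n$ and $\alpha_n'$ all satisfy $\omega(a)\le M_n$. Subtract the last two expansions from the first. The terms $\Lambda\alpha_n$ cancel and, since $\ZZ_n^*$ and $\ZZ_n'$ vanish outside $(0,1]^d$, we get
\[
\|\ZZ_n^*-\ZZ_n'\|_\infty\le\|\Lambda(\alpha_n^*-\alpha_n')\|_\infty+KM_n\le KM_n .
\]
By (\ref{corners}), this yields
\begin{equation}\label{close}
\min\big(2,\|\ZZ_n^*-\ZZ_n'\|_{\F_n}\big)\le KL_nM_n ,
\end{equation}
which also holds on $\{M_n>1\}$ once $K\ge2$. The process $\ZZ_n'$ is a copy of $\ZZ_n$ that is independent of the data. Hence, for every $h\in BL_1$,
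\[
\big|\EE[h(\ZZ_n)]-\EE^*[h(\ZZ_n^*)]\big|=\big|\EE^*[h(\ZZ_n')-h(\ZZ_n^*)]\big|\le KL_n\EE^*[M_n].
\]
Take the supremum over $h$, then the expectation, and use Proposition~\ref{couple}. \qed

\subsection{\sc Proof of Theorem~\ref{param}}

We keep the same coupling, and let $\wh\theta'=\wh\theta(\HH_n')$ and $\YY_n'=\ZZ_n'-\sqrt n(C_{\wh\theta'}-C_{\theta_0})$. As above, the expectation in the theorem is at most $\EE[\min(2,\|\YY_n^*-\YY_n'\|_{\F_n})]$, so it suffices to prove that $\|\YY_n^*-\YY_n'\|_{\F_n}\to0$ in probability.

By (A3) and Chebyshev's inequality, each of $\wh\theta$, $\wh\theta^*$ and $\wh\theta'$ is $\theta_0+O_p(n^{-1/2})$. By (A4) and the mean value theorem,
\[
\|C_\theta-C_{\theta_0}-(\theta-\theta_0)^\top\dot C_{\theta_0}\|_\infty\le K_1\|\theta-\theta_0\|_2^{1+\nu}
\]
for $\theta$ near $\theta_0$. The function $\dot C_{\theta_0}$ vanishes when a coordinate is zero, so $\dot C_{\theta_0}(\bu)$ is its increment over $\prod_j(0,u_j]$ and has norm at most $K_2$. Using (A3) again, we find
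\[
\YY_n^*-\YY_n'=(\ZZ_n^*-\ZZ_n')-D_n^\top\dot C_{\theta_0}+R_n,\qquad D_n=\int\psi\,d(\alpha_n^*-\alpha_n'),
\]
with $\|R_n\|_\infty=o_p(1/L_n)+O_p(n^{-\nu/2})=o_p(1/L_n)$. In the norm $\|\cdot\|_{\F_n}$, the first term is $o_p(1)$ by (\ref{close}) and (A2), the third is $o_p(1)$ by (\ref{corners}), and the second is at most $K_2\|D_n\|_2$.

Given the data, $\sqrt nD_n$ is the centered sum of the i.i.d.\ vectors $\psi(\X_i^*)-\psi(\X_i')$. Unconditionally, both $\X^*$ and $\X'$ have distribution function $C$. Hence, for any continuous $g:[0,1]^d\to\RR^p$,
\[
\|D_n\|_{L^2(\PP)}\le\|\psi(\X^*)-\psi(\X')\|_{L^2(\PP)}\le2\|\psi-g\|_{L^2(C)}+\|g(\X^*)-g(\X')\|_{L^2(\PP)} .
\]
The last term tends to zero, because $g$ is bounded and uniformly continuous and $\X^*-\X'\to0$ in probability by (\ref{rho}). Continuous functions are dense in $L^2(C)$, so $D_n\to0$ in $L^2(\PP)$. \qed

\end{document}
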